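# THE EXACT RATE AND THRESHOLD OF FIRST-ORDER SPARSE RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the best linear rate at which a first-order algorithm can recover $K$-sparse signals under a stable embedding, uniformly over signals and dimensions. Fix $t\ge4/3$, and let $\kappa_k$ be the restricted condition number of order $k$. If $\kappa_{tK}<(\sqrt t+\sqrt{t-1})^2$, a thresholding algorithm with momentum attains the rate $(\sqrt{\kappa_K}-1)/(\sqrt{\kappa_K}+1)$ and is stable under noise. No algorithm has a better worst-case rate, even if it is randomized and knows the support. At and above this threshold, no first-order algorithm has a dimension-free convergence guarantee. The recovery theorem covers both ortho-bases and tight frames.

## 1. INTRODUCTION

Compressive sensing seeks a structured signal $x^*\in\mathbb R^N$ from the measurements
$$u=\Phi x^*+n, \tag{1}$$
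where $\Phi\in\mathbb R^{M\times N}$ and $n$ is arbitrary noise. Let $D$ be the analysis operator of an ortho-basis or a tight frame, so that $D^TD=I$, and put $E=D^T$. We assume $\|Dx^*\|_0\le K$.

The matrix $\Phi$ is a *stable embedding* (SE) of order $k$ if
$$\frac{\mu_k}2\|E\alpha\|^2\le\|\Phi E\alpha\|^2\le\frac{L_k}2\|E\alpha\|^2\qquad\text{whenever }\|\alpha\|_0\le\lceil k\rceil. \tag{2}$$
Here $0<\mu_k<L_k$ are known bounds, and we take the intervals $[\mu_k,L_k]$ to be nested as $k$ grows. Write $\kappa_k=L_k/\mu_k$. The corresponding restricted isometry constant is $\delta_k=(\kappa_k-1)/(\kappa_k+1)$.

An *iteration* is one product with $\Phi$ followed by one product with $\Phi^T$, which is the cost of a gradient. We study guarantees of the form
$$\|x_i-x^*\|\le\mathcal E(i)\,\|x^*\|+c\|n\|, \tag{3}$$
where $x_i$ is the estimate after $i$ iterations. The guarantee is *uniform* if $\mathcal E$ and $c$ do not depend on the signal, on $K$, or on the dimensions.

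Cevher [1] gave uniform guarantees with geometrically decaying $\mathcal E(i)$ for two hard-thresholding algorithms. LIHT requires $\kappa_{2K}<2$ and has rate $\sqrt{\kappa_{2K}-1}$. Its momentum version FLIHT requires $\kappa_{3K}<10/9$ and has a slower proven rate. Zhao and Luo [2] later obtained the rate $\frac{1+\sqrt5}2\delta_{3K}$ for iterative hard thresholding (IHT) when $\delta_{3K}<\frac{\sqrt5-1}2$. Further momentum variants are analyzed in [3, 4].

The closest result on the rate is due to Mukhopadhyay and Mukherjee [5]. Their method reaches a near-optimal heavy-ball rate once it has identified the support. It requires $\delta_{3K}<1/(2+\sqrt5)$, and its identification time depends on the smallest nonzero coefficient, so the guarantee is not uniform.

For $\ell_1$-minimization, Cai and Zhang [6] showed that for $t\ge4/3$ the sharp condition is $\delta_{tK}<\sqrt{(t-1)/t}$. Equivalently,
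$$\kappa_{tK}<\Gamma(t):=(\sqrt t+\sqrt{t-1})^2. \tag{4}$$
Restarted solvers for $\ell_1$-minimization converge linearly, at rates that depend on $\|\Phi\|$ or on $\log N$ [7, 8].

We settle both the admissible range of SE constants and the best rate in (3). Put
$$\rho(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
Under (4), we obtain a uniform guarantee with $\mathcal E(i)=\rho(\kappa_K)^{\,i-o(i)}$. For small isometry constants this rate is about $\delta_K/2$, compared with $1.618\,\delta_{3K}$ in [2]. We then show that neither the rate nor condition (4) can be improved by any first-order algorithm.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $f(x)=\|u-\Phi x\|^2$. The *residual* of $x$ is $\sqrt{f(x)}$. The operator $\mathcal M_K$ keeps $K$ entries of largest magnitude, and $\mathcal S_\lambda$ is soft thresholding at level $\lambda$. The vector $v_S$ equals $v$ on $S$ and vanishes elsewhere. Constants $C$ may change between occurrences, but never depend on the signal, the noise, $K$, or the dimensions.

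**Organization.** Section 2 collects consequences of the SE. Section 3 presents the algorithm and its guarantee. Section 4 gives the matching lower bounds, and Section 5 concludes. The longer proofs are in the appendix.

## 2. STABLE EMBEDDINGS: PROPERTIES AND INEQUALITIES

**Properties.** Rescale (1) so that $L_K+\mu_K=4$. The bounds of order $K$ in (2) are then $1\pm\delta$, with $\delta=\delta_K$. The number $\rho=\rho(\kappa_K)$ satisfies $\delta=2\rho/(1+\rho^2)$.

We first remove the frame by adjoining its orthogonal complement, a device familiar from $\ell_1$-analysis recovery [9].

**Lemma 1.** *Define $\Psi\alpha=(\Phi E\alpha,\ (I-DE)\alpha)$. For $k\ge K$, the matrix $\Psi$ is an SE of order $k$ in the standard basis, with constants $\mu_k,L_k$. Moreover,*
$$(u,0)=\Psi Dx^*+(n,0),\qquad \|E\alpha-x^*\|\le\|\alpha-Dx^*\|.$$

Indeed, $\|\alpha\|^2=\|E\alpha\|^2+\|(I-DE)\alpha\|^2$ and $\mu_k/2\le1\le L_k/2$. The last two claims follow from $ED=I$ and $\|E\|=1$.

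A product with $\Psi$ or $\Psi^T$ uses one product with $\Phi$ or $\Phi^T$. We may therefore recover $Dx^*$ and apply $E$ to the estimates. From now on, $D=E=I$.

The next lemma allows supports slightly larger than $K$ at a small cost.

**Lemma 2.** *Let $B=I-\Phi^T\Phi$ and $0\le s<1$. Every principal submatrix of $B$ of size at most $(1+s)K$ has norm at most $(1+4s)\delta$.*

**Inequalities.** We use (4) only through the robust null space property: for some $\vartheta<1$ and $\tau>0$,
$$\|h_S\|\le\frac{\vartheta}{\sqrt K}\|h_{S^c}\|_1+\tau\|\Phi h\|\qquad\text{for all }h\text{ and all }|S|\le K. \tag{5}$$
The following implication is essentially that of [6]. We include a short proof based on their polytope decomposition.

**Lemma 3.** *If (4) holds for some $t>1$, then (5) holds with*
$$\vartheta=\frac{\delta_{tK}}{\sqrt{(t-1)(1-\delta_{tK}^2)}}<1,\qquad\tau=\kappa_{tK}.$$

For $K$-sparse $v$ we have $\|\Phi v\|\le\sqrt2\|v\|$. By duality, $\|(\Phi^Tz)_S\|\le\sqrt2\|z\|$ when $|S|\le K$. For $2K$-sparse $v$, splitting off the $K$ largest entries and using (5) gives
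$$\frac{1-\vartheta}{\sqrt2\,\tau}\|v\|\le\|\Phi v\|\le2\|v\|.$$
Also $\|\mathcal M_K(y)-x^*\|\le2\|y-x^*\|$. Hence, for $K$-sparse $x$ and arbitrary $y$,
$$\|x-x^*\|\le\frac{\sqrt2\,\tau}{1-\vartheta}\big(\|u-\Phi x\|+\|n\|\big),\qquad
\|u-\Phi\mathcal M_K(y)\|\le4\|y-x^*\|+\|n\|. \tag{6}$$

## 3. NESTED MOMENTUM PURSUIT

The algorithm combines two routines. The first makes steady progress down to the noise level. The second is optimally fast when few relevant coefficients are missing from the current support.

**The safeguard.** This routine is a sparse form of the generalized conditional gradient method [10]. Its input is a $K$-sparse $x$ with residual $R>0$. Set $y_0=x$, $\lambda=R/\sqrt{mK}$ and $a_k=2/(k+1)$. For $k=1,\dots,m$, compute
$$\begin{aligned}
s_k&=\mathcal M_K\Big(\mathcal S_{\lambda/(16a_k)}\Big(x-\frac{1-a_k}{16a_k}\nabla f(y_{k-1})\Big)\Big),\\
y_k&=(1-a_k)y_{k-1}+a_ks_k.
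\end{aligned} \tag{7}$$
The output is $\mathcal M_K(y_m)$.

**Lemma 4.** *Under (5), there is an integer $m=m(\vartheta,\tau)$ such that the output has residual at most $R/2$ whenever $R\ge\sqrt m\,\|n\|$.*

We fix this value of $m$.

**The momentum run.** This routine is Polyak's heavy-ball method [11] on a slowly growing support. Its inputs are a $K$-sparse $x$ and a length $T\ge2$. Set
$$r=\rho^{1-1/T},\qquad \gamma=\frac12\Big(1-\frac{\delta(1+r^2)}{2r}\Big),\qquad b=\Big\lfloor\frac{\gamma K}{8T}\Big\rfloor.$$
Start from $v_{-1}=v_0=x$ and $\Omega_0=\operatorname{supp}x$. For $k=0,\dots,T-1$, let $g_k=\Phi^T(u-\Phi v_k)$. Form $\Omega_{k+1}$ by adding to $\Omega_k$ the $b$ outside indices where $|g_k|$ is largest, or all of them if fewer remain. Then put
$$v_{k+1}=v_k+(1+r^2)(g_k)_{\Omega_{k+1}}+r^2(v_k-v_{k-1}). \tag{8}$$
The output is $\mathcal M_K(v_T)$.

The discarded part of $g_k$ need not be small. However, because the supports are nested, it affects a suitable energy only on the signal coordinates that are still missing. This is the reason for the following estimate.

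**Lemma 5.** *There are $c_0,C>0$, depending only on $\rho$, with the following property. If $u=\Phi x^\circ+n^\circ$, where $x^\circ$ is $K$-sparse and*
$$|\operatorname{supp}x^\circ\setminus\operatorname{supp}x|\le c_0K/T^6,$$
*then*
$$\|v_T-x^\circ\|\le CT^2\big(\rho^T\|x-x^\circ\|+\|n^\circ\|\big). \tag{9}$$

**Nested momentum pursuit (NMP).** Start with $x=0$ and $R_0=\|u\|$. In epoch $j=1,2,\dots$, set
$$T_j=1+\lceil j^{1/7}\rceil,\qquad R_j=\rho^{T_j}R_{j-1},$$
and do the following.

1. Perform one momentum run of length $T_j$ from $x$.
2. While the residual of $x$ exceeds $R_j$, run the safeguard from $x$.

After each call to either routine, spend one iteration evaluating the residual of its output. Replace $x$ by that output if the residual has decreased.

Let $x_i$ be the value of $x$ after $i$ iterations in total, counting all those inside the routines. Every $x_i$ is $K$-sparse. Apart from the matrix products, an iteration takes linear time. The noise level is not an input.

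**Theorem 1.** *Suppose $\kappa_{tK}<\Gamma(t)$ for some $t>1$. For every signal with $\|Dx^*\|_0\le K$, every noise vector, and every $i\ge1$, NMP satisfies*
$$\|x_i-x^*\|\le\left(\frac{\sqrt{L_K}-\sqrt{\mu_K}}{\sqrt{L_K}+\sqrt{\mu_K}}\right)^{i-Ci^{7/8}\log(i+1)}\|x^*\|+\frac{c}{\sqrt{L_K}}\|n\|. \tag{10}$$
*The constants $C,c$ depend only on $t,\kappa_K,\kappa_{tK}$. The hypothesis on $\kappa_{tK}$ may be replaced by (5), in which case they depend only on $\vartheta,\tau,\kappa_K$.*

In particular, (3) holds uniformly with $\mathcal E(i)=\mathcal O(\bar\rho^{\,i})$ for every $\bar\rho>\rho(\kappa_K)$. For the orders used in [1], it suffices that
$$L_{2K}<(3+2\sqrt2)\mu_{2K}\qquad\text{or}\qquad L_{3K}<(5+2\sqrt6)\mu_{3K}.$$

The proof does not wait for the support to be identified. It shows that the numbers of relevant missing coefficients, summed over all epochs above the noise level, total $\mathcal O(K)$. Lemma 5 therefore applies in most epochs. Counting coefficients by scale also appears in the iteration bounds for CoSaMP [12].

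## 4. PHASE TRANSITION AND OPTIMAL RATE

**Lower bounds.** A *first-order algorithm* receives $u$, $K$, the dimensions and the SE constants. It accesses $\Phi$ only through iterations, at vectors of its choice. All other computation is free. For a randomized algorithm, the left side of (3) is replaced by its expectation.

**Theorem 2.** *Fix $t>1$ and constants $L,\mu$ with $\kappa=L/\mu>1$. Consider all instances with $D=I$ that have an SE of order $tK$ with these constants.*

1. *Every uniform guarantee (3) of a first-order algorithm satisfies $\mathcal E(i)\ge\sqrt{1-\rho(\kappa)^2}\;\rho(\kappa)^{i+1}$. This remains true when the support is known.*
2. *If $t\ge4/3$ and $\kappa\ge\Gamma(t)$, every such guarantee satisfies $\mathcal E(i)\ge1/\sqrt2$ for all $i$.*
3. *If $t\ge4/3$ and $\kappa>\Gamma(t)$, there is $\varepsilon>0$ such that, for all large $K$, every deterministic algorithm has error at least $\frac23\|x^*\|>0$ after $\lfloor\varepsilon K\rfloor$ iterations on some noiseless instance.*

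The matrices in part 1 have ratio at most $\kappa$ at every order. Thus $\rho(\kappa_K)$ is also optimal when $\kappa_K$ and $\kappa_{tK}$ are specified separately.

Part 1 adapts the classical chain construction for quadratics [13]. Related randomized lower bounds for linear systems appear in [14, 15]. Parts 2 and 3 build on the counterexample to $\ell_1$-minimization in [6], and turn it into an obstruction for all first-order algorithms. Our bound on the information gained per query follows the approach of [16].

Theorems 1 and 2 together give the full picture.

**Corollary 1.** *For $t\ge4/3$, the class in Theorem 2 admits a uniform guarantee with $\mathcal E(i)\to0$ if and only if $\kappa<\Gamma(t)$. In that case, the least possible value of $\limsup_i\mathcal E(i)^{1/i}$ is $\rho(\kappa)$, and NMP attains it.*

**Comparison of rates.** The table lists the proven uniform rates when only $\kappa_{3K}\le\kappa$ is known. A dash means that the cited theorem gives no guarantee.

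| $\kappa$ | 1.1 | 2 | 4 | 9 | $\ge5+2\sqrt6$ |
|---|---|---|---|---|---|
| FLIHT [1] | 0.961 | – | – | – | – |
| LIHT [1] | 0.316 | – | – | – | – |
| IHT [2] | 0.077 | 0.539 | 0.971 | – | – |
| Optimal (NMP) | 0.024 | 0.172 | 0.333 | 0.500 | impossible |

## 5. CONCLUSIONS

Below the threshold $\Gamma(t)$, finding the support costs only a lower-order number of iterations. The optimal rate is the worst-case rate of least squares on a known support of size $K$. At the threshold, uniform convergence becomes impossible.

These guarantees concern a new algorithm and leave the sharp behavior of FLIHT itself open. The lower-order term in (10) is not optimized, and we make no claim about practical speed at moderate accuracy. The lower bounds do not exclude algorithms whose iteration count grows with the dimensions.

## Appendix: Technical derivations

**Lemma 2.** Let $v$ be a unit vector supported on a set $U$ of size $K'\le(1+s)K$. We may assume $K'>K$, which forces $K\ge2$. Put
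$$Q=v^TBv,\qquad Q_0=\sum_jB_{jj}v_j^2,\qquad \lambda=\frac{K'-1}{K-1}\le1+2s.$$
For a uniformly random $K$-subset $J$ of $U$,
$$\mathbb E\,v_J^TBv_J=\frac K{K'}\Big(Q_0+\frac{Q-Q_0}\lambda\Big),\qquad\mathbb E\|v_J\|^2=\frac K{K'}.$$
The SE of order $K$ gives $|Q+(\lambda-1)Q_0|\le\lambda\delta$ and $|Q_0|\le\delta$. Hence $|Q|\le(2\lambda-1)\delta\le(1+4s)\delta$. □

**Lemma 3.** Let $d=\delta_{tK}$, and rescale $\Phi$ to a matrix $\Phi'$ whose bounds of order $tK$ are $1\pm d$. Since $L_{tK}/2\ge1$, we have $\|\Phi'h\|\le\sqrt{1+d}\,\|\Phi h\|$. Define
$$K'=\lceil tK\rceil-K,\qquad\theta=\|h_{S^c}\|_1/K',\qquad S_1=\{j\notin S:|h_j|>\theta\},\qquad z=h_{S\cup S_1}.$$

The vector $h-z$ lies in the polytope of vectors supported off $S\cup S_1$ with $\ell_\infty$-norm at most $\theta$ and $\ell_1$-norm at most $(K'-|S_1|)\theta$. Its vertices $\xi$ have at most $K'-|S_1|$ nonzero entries, so $\|\xi\|\le Y:=\theta\sqrt{K'}$. For each vertex, $z$ and $\xi$ have disjoint supports of total size at most $\lceil tK\rceil$. Therefore
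$$\langle\Phi'z,\Phi'(z+\xi)\rangle\ge\|z\|^2-d\|z\|\sqrt{\|z\|^2+Y^2}.$$
Write $h-z$ as a convex combination of vertices and use $\|\Phi'z\|\le\sqrt{1+d}\,\|z\|$. This yields
$$\|z\|-d\sqrt{\|z\|^2+Y^2}\le(1+d)\|\Phi h\|.$$
As a function of $\|z\|$, the left side has slope at least $1-d$ and vanishes at $dY/\sqrt{1-d^2}$. Thus
$$\|h_S\|\le\|z\|\le\frac{dY}{\sqrt{1-d^2}}+\kappa_{tK}\|\Phi h\|.$$
Finally, $Y\le\|h_{S^c}\|_1/\sqrt{(t-1)K}$, and (4) is equivalent to $\vartheta<1$. □

**Lemma 4.** Constants in this proof depend only on $\vartheta,\tau$, and not on $m$.

The vector $s_k$ minimizes
$$(1-a_k)\langle\nabla f(y_{k-1}),s\rangle+\lambda\|s\|_1+8a_k\|s-x\|^2 \tag{11}$$
over $K$-sparse $s$. To see this, note that each coordinate is minimized by soft thresholding. Its gain over the value zero is $8a_k$ times the square of the minimizer, so keeping the $K$ largest is optimal.

Write $a=a_k$ and $y=y_{k-1}$. Then
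$$f(y_k)=(1-a)^2f(y)+2a(1-a)\langle\Phi y-u,\Phi s_k-u\rangle+a^2f(s_k).$$
Bound $f(s_k)\le8\|s_k-x\|^2+2R^2$, compare $s_k$ with $x^*$ in (11), and use $2\langle\Phi y-u,-n\rangle\le f(y)+\|n\|^2$. With $Q=8\|x^*-x\|^2+2R^2$, we obtain
$$f(y_k)+a\lambda\|s_k\|_1\le(1-a)f(y)+a\|n\|^2+a\lambda\|x^*\|_1+a^2Q.$$
Set $F(y)=f(y)+\lambda(\|y\|_1-\|x^*\|_1)-\|n\|^2$. Convexity of the $\ell_1$-norm gives
$$F(y_k)\le(1-a_k)F(y_{k-1})+a_k^2Q.$$
Since $a_1=1$, induction yields $F(y_m)\le4Q/(m+1)$.

Let $\zeta=R/\sqrt m$, so that $\|n\|\le\zeta$. By (6), $Q\le CR^2$, and so $F(y_m)\le C\zeta^2$. Put $h=y_m-x^*$, $S=\operatorname{supp}x^*$ and $Y=\|h_{S^c}\|_1/\sqrt K$. By (5),
$$\frac{\|y_m\|_1-\|x^*\|_1}{\sqrt K}\ge Y-\|h_S\|\ge(1-\vartheta)Y-\tau\|\Phi h\|.$$
Also $f(y_m)\ge\frac12\|\Phi h\|^2-\zeta^2$. Consequently,
$$\tfrac12\|\Phi h\|^2-\tau\zeta\|\Phi h\|+(1-\vartheta)\zeta Y\le C\zeta^2,$$
which implies $\|\Phi h\|+Y\le C\zeta$.

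Let $S'$ index the $K$ largest entries of $h$. Then $\|h_{S'^c}\|_1\le\sqrt K\,Y$, so (5) gives $\|h_{S'}\|\le C\zeta$. Moreover,
$$\|h_{S'^c}\|^2\le\|h_{S'^c}\|_\infty\|h_{S'^c}\|_1\le\|h_{S'}\|\,Y.$$
Hence $\|h\|\le C\zeta$. By (6), the output has residual at most $CR/\sqrt m$. Choose $m\ge4C^2$. □

**Lemma 5.** *Parameters.* With $\ell=\log(1/\rho)$,
$$2\gamma=\frac{\cosh\ell-\cosh(\ell-\ell/T)}{\cosh\ell}\ge\frac{\ell\sinh(\ell/2)}{T\cosh\ell}.$$
Thus $1/(CT)\le\gamma<1/2$. Let $w=|\operatorname{supp}x^\circ\setminus\Omega_0|$. Choose $c_0$ so that the hypothesis implies $w\le\rho^2\gamma^3K/(4608\,T^3)$. Since $b+1\ge\gamma K/(8T)$, this gives
$$w\le\frac{\gamma K}8,\qquad\sqrt{\frac w{b+1}}\le\frac{\rho\gamma}{24T}. \tag{12}$$

The set $U=\Omega_T\cup\operatorname{supp}x^\circ$ has size at most $K+Tb+w\le(1+\gamma/4)K$. Put $W=\frac{1+r^2}{2r}B$. By Lemma 2, the principal submatrix of $W$ on $U$ has norm at most $(1+\gamma)(1-2\gamma)\le1-\gamma$.

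*The energy.* The scaled errors $e_k=r^{-k}(v_k-x^\circ)$, for $-1\le k\le T$, are supported on $U$. Recursion (8) becomes
$$e_{k+1}+e_{k-1}-2We_k=(1+r^2)r^{-k-1}\big[\Phi^Tn^\circ-(g_k)_{\Omega_{k+1}^c}\big].$$
Define
$$V_k=\|e_k\|^2+\|e_{k-1}\|^2-2\langle e_k,We_{k-1}\rangle.$$
Then $V_k\ge\gamma(\|e_k\|^2+\|e_{k-1}\|^2)$ and $V_0\le4\|e_0\|^2$. Since $W$ is symmetric,
$$V_{k+1}-V_k=(1+r^2)r^{-k-1}\big\langle e_{k+1}-e_{k-1},\ \Phi^Tn^\circ-(g_k)_{\Omega_{k+1}^c}\big\rangle. \tag{13}$$

*The increments.* Put $H=\max_{-1\le k\le T}\|e_k\|$ and $\nu=r^{-T}\|n^\circ\|$. Since $|U|\le2K$, the noise term in (13) is at most $8H\nu$.

Both $v_{k+1}$ and $v_{k-1}$ vanish outside $\Omega_{k+1}$. On that complement, $e_{k+1}-e_{k-1}$ therefore has at most $w$ nonzero entries, and its $\ell_1$-norm is at most $2\sqrt w\,H$. Since $b+1\le K$, the selection rule gives
$$\|(g_k)_{\Omega_{k+1}^c}\|_\infty\le\frac{\sqrt2\,\|u-\Phi v_k\|}{\sqrt{b+1}}\le\frac{\sqrt2\,r^k(2H+\nu)}{\sqrt{b+1}}.$$
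By (12) and $r\ge\rho$, the discarded gradient contributes at most $\gamma H(2H+\nu)/(4T)$ to (13). Altogether,
$$V_{k+1}-V_k\le\frac{\gamma H^2}{2T}+9H\nu.$$

Summing gives $\gamma H^2\le4\|e_0\|^2+\gamma H^2/2+9TH\nu$, and hence
$$H\le\sqrt{8/\gamma}\,\|e_0\|+18T\nu/\gamma.$$
Multiplying by $r^T=\rho^{T-1}$ proves (9). □

**Theorem 1.** By Lemmas 1 and 3, it suffices to work under (5) with the normalization of Section 2. If $u=0$, the claim follows from (6). Assume $u\ne0$.

The residual never increases, and epoch $j$ starts with residual at most $R_{j-1}$. Call the epoch *regular* if $R_j\ge\sqrt m\,\|n\|$. The regular epochs form an initial segment. By Lemma 4, each of them ends within $CT_j$ iterations.

*Counting missing coefficients.* For $\xi>0$, let $Z(\xi)$ be the largest size of a set $A\subseteq\operatorname{supp}x^*$ with $\|x_A^*\|\le\xi$. This function is nondecreasing and takes values in $[0,K]$.

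In a regular epoch $j$, choose $A_j$ attaining $Z(R_j)$, and put $x^\circ=x^*-x^*_{A_j}$. Then $u=\Phi x^\circ+n^\circ$ with $\|n^\circ\|\le3R_j$. Let $x$ be the estimate at the start of the epoch, and define
$$P_j=\operatorname{supp}x^\circ\setminus\operatorname{supp}x,\qquad w_j=|P_j|.$$
By (6), $\|x^*_{P_j}\|\le\|x-x^*\|\le CR_{j-1}$. The sets $P_j$ and $A_j$ are disjoint, so for some constant $C_1$,
$$w_j\le Z(C_1R_{j-1})-Z(R_j).$$
Fix an integer $d\ge1$ with $C_1\rho^{d-1}\le1$. For $j>d$ we get $w_j\le Z(R_{j-d})-Z(R_j)$. Telescoping, and using $w_j\le K$ for $j\le d$, gives
$$\sum_{j\text{ regular}}w_j\le2dK. \tag{14}$$

*Cost of the regular epochs.* Suppose $w_j\le c_0K/T_j^6$. Since $\|x-x^\circ\|\le CR_{j-1}$, Lemma 5 and (6) show that the momentum run returns a vector with residual at most $CT_j^2R_j$. At most $C\log T_j$ safeguard calls then finish the epoch.

If instead $w_j>c_0K/T_j^6$, the cost is at most $CT_j\le CT_j^7w_j/K$. In either case the epoch takes at most
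$$T_j+C\log T_j+CT_j^7w_j/K$$
iterations. Put $S_J=\sum_{j\le J}T_j$. By (14) and $T_J^7\le CJ$, the first $J$ regular epochs take at most $S_J+CJ\log(J+1)$ iterations.

*Conclusion.* Let $J$ be the number of regular epochs completed within $i$ iterations. Since $i\ge S_J\ge\frac78J^{8/7}$, we have $J\le Ci^{7/8}$.

If epoch $J+1$ is regular, it is unfinished and lasts at most $CT_{J+1}$ iterations. If it is not regular, then $R_{J+1}<\sqrt m\,\|n\|$, and Lemma 4 brings the residual below $\sqrt m\,\|n\|$ within $CT_{J+1}$ iterations of its start. Therefore, either the residual of $x_i$ is at most $\sqrt m\,\|n\|$, or
$$i\le S_J+C(J+1)\log(J+2)\le S_J+Ci^{7/8}\log(i+1).$$
In the second case the residual is at most
$$R_J=\rho^{S_J}\|u\|\le\sqrt2\,\rho^{S_J}\|x^*\|+\|n\|.$$
Apply (6), absorb the leading constant into the exponent, and undo the normalization. This proves (10). □

Theorem 2 needs one further lemma.

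**Lemma 6.** *Fix $i$, $\ell=i+2$ and $\varepsilon,\beta>0$. Fix numbers $c_{jk}$, $1\le j,k\le\ell$, that vanish unless $j\in\{k,k+1\}$. Let $q_1=\mathbf 1/\sqrt N$. Let the entries of $q_2,\dots,q_\ell\in\mathbb R^N$ be independent, centered, finitely valued and bounded by $\beta/\sqrt N$ in magnitude. Let $G$ be an independent $N\times N$ matrix with independent $\mathcal N(0,1/N)$ entries. Put*
$$\Phi_0=I+\sum_{j,k}c_{jk}q_jq_k^T,\qquad\Phi=\Phi_0+\varepsilon G.$$
*If $u$ is deterministic, then every vector $v$ with $\|v\|\le1$ computed in $i$ iterations satisfies $\mathbb E\langle v,q_\ell\rangle^2=\mathcal O(1/N)$ as $N\to\infty$.*

*Proof.* Constants here may depend on all the fixed parameters. Condition on the random seed of the algorithm. By linearity, we may assume that its queries to $\Phi$ are orthonormal, and likewise its queries to $\Phi^T$.

Let $Y_s$ denote the first $s$ answers, and put $d_s=1+\lceil s/2\rceil$. Consider the conditional mutual information
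$$I_s=I(q_{>d_s};Y_s\mid q_{\le d_s}),\qquad I_0=0.$$
For fixed $\|v\|\le1$ and $k\ge2$, the variable $\langle v,q_k\rangle$ is sub-Gaussian with variance proxy $\beta^2/N$. Thus $\mathbb E\exp(N\langle v,q_k\rangle^2/(4\beta^2))\le\sqrt2$. Apply the entropy inequality $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F$ conditionally on $q_{\le d_s}$. For every $v=v(Y_s)$ of norm at most one, it gives
$$N\,\mathbb E\langle v,q_k\rangle^2\le4\beta^2(I_s+1)\qquad(k>d_s). \tag{15}$$

Suppose the next query is $\Phi v$, so that $d_{s+1}=d_s+1$. Let $\Pi$ project onto the orthogonal complement of the earlier queries to $\Phi^T$. The vector $(I-\Pi)\Phi v$ is determined by $Y_s$. Given $Y_s$ and all the $q_k$, the block of $G$ orthogonal to the earlier left and right queries is still a centered Gaussian block with its original covariance. Hence, conditionally,
$$\Pi\Phi v\sim\mathcal N(\Pi\Phi_0v,\ \varepsilon^2\Pi/N).$$

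In $\Phi_0v$, the terms $c_{jk}q_j\langle q_k,v\rangle$ with $k\le d_s$ are determined by $Y_s$ and $q_{\le d_{s+1}}$. By (15), the sum $\Delta$ of the terms with $k>d_s$ satisfies $N\,\mathbb E\|\Delta\|^2\le C(I_s+1)$. Compare with the Gaussian whose mean omits $\Delta$. The information that this answer carries about $q_{>d_{s+1}}$, given $Y_s$ and $q_{\le d_{s+1}}$, is then at most
$$\frac N{2\varepsilon^2}\mathbb E\|\Delta\|^2\le C(I_s+1).$$

For a query to $\Phi^T$ we have $d_{s+1}=d_s$. The terms $c_{jk}q_k\langle q_j,v\rangle$ with $j\le d_s$ involve only $v$ and $q_{\le d_s}$, so the same bound holds.

The chain rule now gives $I_{s+1}\le I_s+C(I_s+1)$. Thus $I_{2i}=\mathcal O(1)$. Since $\ell>d_{2i}$, (15) proves the claim. □

**Theorem 2.** In each construction we exhibit deterministic SE bounds with ratio at most $\kappa$. A bounded rescaling of $(\Phi,u)$ then gives the prescribed constants. In parts 1 and 2, limits are in probability as $N\to\infty$ with $i$ fixed. We use the standard fact that $\mathbb P(\|G\|\le3)\to1$.

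Suppose that, in the setting of Lemma 6, $\|q_\ell\|\to1$ and $|\langle q_\ell,x^*\rangle|/\|x^*\|\to\alpha$. If $\|x_i\|>2\|x^*\|$, the relative error exceeds one. Otherwise Lemma 6, applied to the direction of $x_i$, gives $\langle q_\ell,x_i\rangle=o(\|x^*\|)$. In either case the relative error is at least $\alpha-o(1)$.

Suppose also that the instance is admissible with probability tending to one, and that $\|n\|\le(\omega+o(1))\|x^*\|$. Averaging (3) over these instances gives
$$\mathcal E(i)\ge\alpha-Cc\,\omega, \tag{16}$$
where $C$ accounts only for the rescaling.

*Part 1.* Take $K=N$, and choose $r,\varepsilon>0$ with $r+3\varepsilon<\rho(\kappa)$. Let $q_2,\dots,q_\ell$ have uniform entries in $\{\pm N^{-1/2}\}$. Set
$$\Phi_0=I-r\sum_{k=1}^{\ell-1}q_{k+1}q_k^T,\qquad x^*=\sum_{k=1}^{\ell}r^{k-1}q_k,\qquad u=q_1.$$
For all but finitely many $r$, the vector $x^*$ has full support for every choice of signs, so revealing the support gives no information.

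The Gram matrix of the $q_k$ tends to the identity. With probability tending to one, all singular values of $\Phi$ therefore lie in $[1-\rho(\kappa),1+\rho(\kappa)]$, and the instance is admissible. Moreover, $\|\Phi_0x^*-u\|\to0$. Thus (16) holds with $\omega=3\varepsilon$ and $\alpha\ge r^{i+1}\sqrt{1-r^2}$. Let $\varepsilon\to0$, and then $r\to\rho(\kappa)$.

*Part 2.* Put $p=1-\sqrt{(t-1)/t}$. Then $p\le1/2$ and $tp<1$. Let $x^*$ have independent Bernoulli$(p)$ entries, and take $K=\lceil pN+N^{2/3}\rceil$. With probability tending to one, $x^*$ is $K$-sparse. For $0<\sigma<1$, set
$$u=p\mathbf 1,\qquad q_\ell=h=\frac{x^*-u}{\sqrt{Np(1-p)}},\qquad\Phi_0=I-(1-\sigma)hh^T,$$
and take $q_2=\dots=q_{\ell-1}=0$.

We have $\|h\|\to1$. The sum of the $\lceil tK\rceil$ largest squared entries of $h$ tends to
$$(1-p)+\frac{(t-1)p^2}{1-p}=1-\frac1{\Gamma(t)}. \tag{17}$$
Also $\|\Phi_0v\|^2=\|v\|^2-(1-\sigma^2+o(1))\langle h,v\rangle^2$. Uniformly over $\lceil tK\rceil$-sparse unit vectors, it follows that
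$$\frac1{\Gamma(t)}+\sigma^2\Big(1-\frac1{\Gamma(t)}\Big)-o(1)\le\|\Phi_0v\|^2\le1.$$
If $\varepsilon$ is small enough in terms of $\sigma$, then $\Phi=\Phi_0+\varepsilon G$ has SE ratio at most $\Gamma(t)\le\kappa$ with probability tending to one.

Finally, $\langle h,x^*\rangle=(1+o(1))\sqrt{Np(1-p)}$ and $\|x^*\|^2=(1+o(1))pN$. Hence $\|\Phi_0x^*-u\|\le(\sigma+o(1))\|x^*\|$. So (16) holds with $\omega=\sigma+3\varepsilon$ and $\alpha=\sqrt{1-p}\ge1/\sqrt2$. Let $\varepsilon\to0$, and then $\sigma\to0$.

*Part 3.* Keep the same $p$. Put $i=\lfloor\varepsilon K\rfloor$, $N=\lfloor(K-2i-2)/p\rfloor$ and $u=p\mathbf 1$. Answer every query as though $\Phi=I$.

Consider all $x\in[0,1]^N$ such that $x-u$ is orthogonal to $\mathbf 1$, to the $2i$ queries, and to the output $x_i$. This polytope contains $u$. Choose a vertex $x^*$. It has at most $2i+2$ fractional entries and coordinate sum $pN$, so it is $K$-sparse.

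Let $h=(x^*-u)/\|x^*-u\|$ and $\Phi=I-hh^T$. This matrix agrees with every answer, and $\Phi x^*=u$. By the calculation in (17), the $\lceil tK\rceil$ largest squared entries of $h$ sum to $1-1/\Gamma(t)+\mathcal O(\varepsilon+1/K)$. For small $\varepsilon$ and large $K$, the SE ratio is therefore at most $\kappa$, while
$$\|x_i-x^*\|\ge\langle h,x^*\rangle=\big(\sqrt{1-p}+\mathcal O(\varepsilon+1/K)\big)\|x^*\|\ge\tfrac23\|x^*\|.\qquad\square$$
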